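# Relative Loss Bounds for Temporal-Difference Learning from a Spectral Gap Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster and Warmuth showed that their temporal least squares algorithm has logarithmic expected relative loss when the instances are i.i.d., with no condition on their distribution or on the norm of the comparator. We ask whether independence can be weakened to decay of correlations, even if the process never comes close to mixing in total variation. It can. Take any stationary Markov chain with relaxation time $\tau$, any features in $\mathbb R^n$, and discount rate $\gamma$. For bounded outcomes, the expected relative loss in $T$ trials is $O(n\max\{\tau,\frac1{1-\gamma}\}(\ln T+\ln^2 2n))$. The number of states, the mixing time and the moments of the features do not enter. For $n\ge2$ and $\tau\ge\frac1{1-\gamma}$, no algorithm improves the coefficient of $\ln T$ by more than a constant factor.

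**Keywords:** temporal-difference learning, relative loss bounds, spectral gap, leverage

## 1. Introduction

A learner that evaluates a policy sees a single trajectory, so its observations are dependent. We study the cost of this dependence in the model of Forster and Warmuth (2003). In trial $t=1,2,\dots$ the learner

- sees an instance $x_t\in\mathbb R^n$,
- outputs a prediction $\hat y_t$,
- sees a reinforcement signal $r_t$.

Its target is the outcome $y_t=\sum_{s\ge t}\gamma^{s-t}r_s$, where $\gamma\in[0,1)$. We assume $|y_t|\le Y$ and call $H=1/(1-\gamma)$ the horizon. The relative loss is

$$R_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{w\in\mathbb R^n}\sum_{t=1}^T(y_t-w\cdot x_t)^2 .$$

For i.i.d. instances, the temporal least squares (TLS) algorithm of Forster and Warmuth satisfies

$$\mathrm ER_T\le 4nHY^2(1+\ln T).\tag{1.1}$$

This holds for every distribution, however heavy-tailed or ill-conditioned. The proof swaps the newest instance with an older one. Forster and Warmuth expected an extension to rapidly mixing chains, where distant states are almost independent and so can almost be swapped.

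But does the chain have to mix at all during the $T$ trials? Consider a random walk on an expander of bounded degree. Correlations halve every few steps. Yet if the graph is large, all states reachable in $T$ steps form a negligible part of it, and the instances are far from exchangeable.

We show that decay of correlations is enough. If correlations halve every $\tau$ trials and $L=\max\{\tau,\lceil H\rceil\}$, then TLS, unchanged, satisfies

$$\mathrm ER_T\le CnLY^2\Big(\ln\Big(1+\frac T{nL}\Big)+\ln^2 2n\Big)\tag{1.2}$$

with an absolute constant $C$. In particular the horizon and the relaxation time do not multiply. For $\tau\le H$ the coefficient of $\ln T$ has the same order as in (1.1). For $\tau\ge H$ and $n\ge2$, the first term of (1.2) is necessary for every algorithm.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 contains the main argument, a bound on the leverage of the newest instance. We deduce (1.2) in Section 5 and give the lower bound in Section 6.

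## 2. Notation and preliminaries

We write $x'$ for the transpose, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For symmetric matrices, $A\le B$ means that $B-A$ is positive semi-definite, and $\lambda_i(A)$ is the $i$-th largest eigenvalue. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Let $A_t=\sum_{s\le t}x_sx_s'$, with pseudoinverse $A_t^+$. The *leverage* of trial $t$ is $h_t=x_t'A_t^+x_t\in[0,1]$. It is the limit of $x_t'(aI+A_t)^{-1}x_t$ as $a\searrow0$. We use TLS without regularization. It computes

$$\tilde p_t=\Big(\sum_{s<t}\sum_{k=s}^{t-1}\gamma^{k-s}r_k\,x_s\Big)'A_t^+x_t$$

and predicts with this number clipped to $[-Y,Y]$.

Let $\tau\ge1$ be an integer. The instances have *relaxation time at most $\tau$* if they all have the same distribution $\mu$ and

$$|\mathrm{Cov}(F,G)|\le2^{-k}\sqrt{\mathrm{Var}F\,\mathrm{Var}G}\tag{2.1}$$

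for all $t,k$ and all square-integrable $F=F(x_1,\dots,x_t)$ and $G=G(x_{t+k\tau},x_{t+k\tau+1},\dots)$.

This holds if $x_t$ is any function of the state of a stationary Markov chain whose transition operator satisfies $\|P^\tau f\|_2\le\frac12\|f\|_2$ for all $f$ of mean zero. For a reversible chain one can take $\tau$ to be the reciprocal of the absolute spectral gap, rounded up. Our upper bounds use only (2.1), and the signals may depend on the instances in any way.

For $\tau=1$, summing covariances over $\ell$ consecutive trials gives

$$\mathrm{Var}\Big(\sum_s f(x_s)\Big)\le3\ell\int f^2d\mu .\tag{2.2}$$

Finally, $d_k\le n$ denotes the expected dimension of the span of $k$ *independent* draws from $\mu$.

## 3. Known relative loss bounds

We use three facts from Forster and Warmuth (2003): their Theorem 3.2(i), equation (6.1) and Lemma 6.1.

**Theorem 3.1.** *Let $p_t=(\sum_{s<t}y_sx_s)'A_t^+x_t$. For every sequence of examples:*

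(i) *The predictions $p_t$ have relative loss at most $\sum_{t\le T}y_t^2h_t$.*

(ii) *$p_t-\tilde p_t=y_tc_t$, where $c_t=\sum_{s<t}\gamma^{t-s}x_s'A_t^+x_t$.*

(iii) *$|x_s'A_t^+x_t|\le(h_s+h_t)/2$ for $s\le t$.*

For i.i.d. instances their symmetry argument gives $\mathrm Eh_t=d_t/t$, which leads to (1.1). The same argument underlies uniform row sampling for matrix approximation (Cohen et al., 2015).

Some assumption on the instances is necessary. Answering a question of Gaillard et al. (2019), Chen et al. (2026) showed for $\gamma=0$ that the worst case relative loss is logarithmic when $n=1$ and linear when $n\ge2$. They recover sublinear bounds when all conditional distributions of the instances have bounded density with respect to one measure. For a bounded-degree expander, that density bound grows with the number of states.

Other tools for dependent data also fall short of (1.2). Blocking (Yu, 1994) needs closeness to independence in total variation. Analyses such as those of Bhandari et al. (2018) and Ziemann and Tu (2022) assume bounded features or moment conditions. The matrix expander Chernoff bound (Garg et al., 2018) needs only a spectral gap, but it concerns bounded matrices and loses a factor $\ln n$.

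## 4. A new bound on the leverage

### 4.1. Motivation

For a positive definite $\Sigma$ define

$$u_\Sigma(x)=\frac{\Sigma^{-1/2}x}{\sqrt{1+x'\Sigma^{-1}x}},\qquad W(\Sigma)=\int\frac{xx'}{1+x'\Sigma^{-1}x}\,d\mu,\qquad\varepsilon(\Sigma)=\int\|u_\Sigma\|^2d\mu .$$

The integrands are bounded, and $W$ is continuous and increasing in $\Sigma$. The number $\varepsilon(\Sigma)$ is the expected leverage of a fresh instance added to $\Sigma$.

Call $(G,m,\Sigma)$ *balanced* if $G$ is positive definite, $m>0$, and

$$\Sigma=G+mW(\Sigma).$$

This is a regularized form of the scatter equation of Maronna (1976), and a relative of the isotropic position of Forster (2002). One can think of $\Sigma$ as real data $G$ together with $m$ imaginary instances. The imaginary share is

$$M=m\int u_\Sigma u_\Sigma'\,d\mu=I-\Sigma^{-1/2}G\Sigma^{-1/2}.$$

It satisfies $M\ge0$, $\|M\|<1$ and $\mathrm{Tr}\,M=m\varepsilon(\Sigma)$. We measure it by the potential $\Phi=\mathrm{Tr}\,M^2$.

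We start with $G=aI$, so that $\varepsilon(\Sigma)\le n/m$. Waiting until the real instances dominate $\Sigma$ in every direction can take order $m\ln n$ trials, as in coupon collecting. Instead we replace the imaginary instances in stages, and shrink $\Sigma$ in the directions that the real ones have missed. Each stage needs only a variance bound. The price is that $\Sigma$ comes to depend on the past, which we handle by a geometric argument.

### 4.2. Three lemmas

**Lemma 4.1.** *Let $G,\Gamma$ be positive definite and $G+mW(\Gamma)\le\Gamma$. Then $(G,m,\Sigma)$ is balanced for some $\Sigma\le\Gamma$. For any $G$ and $m$, the hypothesis holds with $\Gamma=\lambda I$ for large $\lambda$.*

**Proof:** Iterate $\Sigma\mapsto G+mW(\Sigma)$ from $\Gamma$. The iterates decrease and stay above $G$, so they converge to a fixed point. The second claim holds because $W(\lambda I)/\lambda=\int xx'/(\lambda+\|x\|^2)\,d\mu\to0$. □

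The next lemma describes one stage. It is deterministic, and its construction is measurable.

**Lemma 4.2.** *Let $(G,m,\Sigma)$ be balanced and $K\ge8$. Given finitely many vectors $x_s$, put $B=\sum_su_\Sigma(x_s)u_\Sigma(x_s)'$. There is a balanced triple $(G_1,m/16,\Sigma_1)$, with potential $\Phi_1$, such that*

(i) $G_1\le G+\sum_sx_sx_s'$,

(ii) $\varepsilon(\Sigma_1)\le\varepsilon(\Sigma)+16\Phi/m$,

(iii) $\Phi_1\le\Phi/64+64K^{-2}\|M(B-KM)\|_F^2$.

**Proof:** After the change of coordinates $x\mapsto\Sigma^{-1/2}x$ we have $\Sigma=I$ and $G=I-M$. Let $\beta=1/16$. Let $D$ be the positive part of the symmetric matrix $(1-\beta)M-B$, and set

$$G_1=I-\beta M-D .$$

Since $B\ge0$, we have $\lambda_i(D)\le(1-\beta)\lambda_i(M)$ for all $i$. Hence $\|\beta M+D\|\le\|M\|<1$, and $G_1$ is positive definite. From $D\ge(1-\beta)M-B$ we get $G_1\le G+B$, which implies (i).

We have $G_1+\beta mW(I)=I-D\le I$. So Lemma 4.1 gives a balanced triple $(G_1,\beta m,\Sigma_1)$ with $\Sigma_1\le I$, and monotonicity of $W$ then gives $\Sigma_1\le I-D$. The eigenvalues of its imaginary share $M_1$ are the min-max values of the quotient on the left of

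$$1-\frac{v'G_1v}{v'\Sigma_1v}\ \le\ 1-\frac{v'G_1v}{v'(I-D)v}\ =\ \frac{\beta\,v'Mv}{v'(I-D)v}.\tag{4.1}$$

Now $\|D\|\le1-\beta$ implies $(I-D)^{-1}\le I+D/\beta$. Also $\|D\|_F\le\|M\|_F$. Therefore

$$\mathrm{Tr}\,M_1\le\beta\,\mathrm{Tr}\big((I-D)^{-1}M\big)\le\beta\,\mathrm{Tr}\,M+\mathrm{Tr}(DM)\le\beta\,\mathrm{Tr}\,M+\Phi .$$

Dividing by $\beta m$ proves (ii).

Let $D$ have $k$ eigenvalues above $1/2$. On the orthogonal complement of their eigenvectors, (4.1) is at most $2\beta\,v'Mv/v'v$. By the min-max principle, $\lambda_{k+i}(M_1)\le2\beta\lambda_i(M)$. The first $k$ eigenvalues of $M_1$ are at most one, so $\Phi_1\le k+\Phi/64$.

To bound $k$, let $v$ be a unit eigenvector of $D$ with eigenvalue $\lambda\in(1/2,1)$. Then $Bv=((1-\beta)M-\lambda I)v$. This gives $\|Bv\|\le1$ and $v'Mv>1/2$. Hence $\|M^2v\|\ge(v'Mv)^2>1/4$, and

$$\|M(B-KM)v\|\ge K/4-1\ge K/8 .$$

Summing squares over $k$ orthonormal eigenvectors gives $k\le64K^{-2}\|M(B-KM)\|_F^2$. □

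The last lemma says that, after a short wait, the statistics we need behave as if past and future were independent.

**Lemma 4.3.** *Assume (2.1) with $\tau=1$, and let $(x_s^*)$ be an independent copy of the instance sequence. Let $0<\eta<1$ and $g\ge Cn\ln(2n/\eta)$. Let $k\le4$ and $s_1,\dots,s_k\ge t+g$. Suppose that a positive definite $\Sigma$, a number $\theta\in[-1,1]$ and vectors $\alpha_i$ of norm at most one are functions of $x_1,\dots,x_t$. Then*

$$\Big|\mathrm E\Big[\theta\prod_{i\le k}\alpha_i\cdot u_\Sigma(x_{s_i})\Big]-\mathrm E\Big[\theta\prod_{i\le k}\alpha_i\cdot u_\Sigma(x^*_{s_i})\Big]\Big|\le\eta .$$

**Proof:** Write $\bar x=(1,x)$. We first treat factors $\mathrm{sgn}(w_i\cdot\bar x_{s_i})$, where the $w_i\in\mathbb R^{n+1}$ are functions of $x_1,\dots,x_t$.

Say that $x$ *crosses* a set $Q$ if $\mathrm{sgn}(w\cdot\bar x)$ is not constant over $w\in Q$. By Lemma A.1, we can partition $\mathbb R^{n+1}$ into $\Lambda\le(2n/\delta)^{Cn}$ cells so that the points crossing any one cell lie in a set of $\mu$-measure at most $\delta$.

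Replace each $w_i$ by a fixed representative of its cell. The $i$-th sign changes only if its instance crosses that cell. For the copy this has probability at most $\delta$. For the original sequence it has probability at most $\delta+\Lambda2^{-g}$, by one application of (2.1) for each cell.

After the replacement, the two expectations differ by a sum of at most $\Lambda^4$ covariances, one for each tuple of cells. Each is between a function of the past and a function of the future, both bounded by one. So the original difference is at most

$$8\delta+8(\delta+\Lambda2^{-g})+\Lambda^42^{-g}\le16\delta+9\Lambda^42^{-g}.\tag{4.2}$$

Now let $\xi$ be uniform on the unit sphere of $\mathbb R^{n+1}$, and let $\kappa=1/\mathrm E|\xi_1|\le n+1$. By rotational symmetry, $z/\|z\|=\kappa\,\mathrm E[\xi\,\mathrm{sgn}(\xi\cdot z)]$. Taking $z=(1,\Sigma^{-1/2}x)$ gives

$$\alpha\cdot u_\Sigma(x)=\kappa\,\mathrm E_\xi\big[\big((0,\alpha)\cdot\xi\big)\,\mathrm{sgn}\big(\xi\cdot(1,\Sigma^{-1/2}x)\big)\big].$$

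Use an independent $\xi$ for each factor. With these fixed, absorb the numbers $(0,\alpha_i)\cdot\xi$ into $\theta$ and apply (4.2). The difference in the lemma is then at most $(n+1)^4(16\delta+9\Lambda^42^{-g})$. Choose $\delta=\eta/(32(n+1)^4)$. □

This lemma depends on real geometry. In a finite projective plane of order $q$, a random point and a random line through it have maximal correlation below $q^{-1/2}$. They are always incident, while an independent pair rarely is.

### 4.3. The leverage theorem

**Theorem 4.1.** *Let $x_1,\dots,x_{N+1}$ have relaxation time at most one, with $N\ge Cn\ln^2 2n$. For any $a>0$, put $q=x_{N+1}'(aI+A_N)^{-1}x_{N+1}$. Then*

$$\mathrm E\,\frac q{1+q}\le C\,\frac{1+d_N}N .$$

**Proof:** Let $K=2^{14}$, and let $m=16^J$ be the largest power of $16$ not exceeding $N/(4K)$. Put $m_j=m/16^j$ and $\eta=1/(400n^2m^4)$. Let $g$ be the smallest integer allowed by Lemma 4.3.

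Lay out consecutive segments of $Km_0,\dots,Km_{J-1}$ trials, each followed by $g$ unused trials. The segments take at most $N/2$ trials. The unused trials number $Jg=O(n\ln^2(2nN))$, which is at most $N/2$ by the assumption on $N$.

*The start.* Choose a balanced triple $(aI,m,\Sigma_0)$ by Lemma 4.1, with imaginary share $M_0$. Let $S$ be the sum of $u_{\Sigma_0}u_{\Sigma_0}'$ over $m$ independent draws from $\mu$. Then

$$\mathrm E\,\mathrm{Tr}\,S=\mathrm{Tr}\,M_0,\qquad\mathrm E\,\mathrm{Tr}\,S^2\le\mathrm{Tr}\,M_0+\mathrm{Tr}\,M_0^2\le2\,\mathrm{Tr}\,M_0 .$$

Since $\mathrm{Tr}\,S\le(\mathrm{rank}\,S\cdot\mathrm{Tr}\,S^2)^{1/2}$, the Cauchy–Schwarz inequality gives $\mathrm{Tr}\,M_0\le2d_m$. Thus $\Phi_0\le2d_m$ and $\varepsilon(\Sigma_0)\le2d_m/m$.

*The stages.* Apply Lemma 4.2 to the segments in turn. This yields balanced triples $(G_j,m_j,\Sigma_j)$, each determined by the segments before segment $j$, with $G_J\le aI+A_N$.

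Fix stage $j$, with its matrices $M,B$, and write $u=u_{\Sigma_j}$. Each entry of $M(B-KM)$ has the form $\sum_s(f(x_s)-\int f\,d\mu)$. Here $s$ runs over the segment and $f=(Me_i\cdot u)(e_l\cdot u)$, so $|f|\le1$.

If the segment is replaced by an independent copy, then (2.2) bounds the conditional expectation of $\|M(B-KM)\|_F^2$ by

$$3Km_j\int\|Mu\|^2\|u\|^2d\mu\le3K\,\mathrm{Tr}\,M^3\le3K\Phi_j .$$

To return to the real segment, expand the squares of the $n^2$ entries. Each pair of trials contributes three terms that involve the segment, all covered by Lemma 4.3. The total error is at most $3n^2(Km_j)^2\eta$. (For $j=0$ there is no error, since the triple is not random.) Lemma 4.2(iii) now gives

$$\mathrm E\Phi_{j+1}\le\Big(\frac1{64}+\frac{192}K\Big)\mathrm E\Phi_j+192n^2m^2\eta\le\frac{\mathrm E\Phi_j}{32}+\frac1{2m^2}.$$

Put $\Delta=1+2d_m$. Since $m^2\ge32^J$, for $j\le J$ we obtain

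$$\mathrm E\Phi_j\le2d_m32^{-j}+m^{-2}\le\Delta\,32^{-j}.$$

So the potential decays faster than $m_j$, and Lemma 4.2(ii) gives

$$\mathrm E\,\varepsilon(\Sigma_J)\le\frac\Delta m+\sum_{j<J}\frac{16\Delta\,32^{-j}}{m\,16^{-j}}\le\frac{33\Delta}m .$$

*The end.* Lemma 4.3, applied to each coordinate, gives

$$\mathrm E\|u_{\Sigma_J}(x_{N+1})\|^2\le33\Delta/m+n\eta\le34\Delta/m .$$

If $\Phi_J\le1/4$, then $aI+A_N\ge G_J\ge\Sigma_J/2$, and so $q/(1+q)\le2\|u_{\Sigma_J}(x_{N+1})\|^2$. By Markov's inequality, $\Phi_J>1/4$ has probability at most $4\Delta/m$. Hence $\mathrm E[q/(1+q)]\le72\Delta/m$. Finally, $d_m\le d_N$ and $m>N/(64K)$. □

**Corollary 4.1.** *Let the instances have relaxation time at most $\tau$. Let $L\ge\tau$ be an integer, and suppose $k=\lfloor t/L\rfloor\ge Cn\ln^2 2n$. Then*

$$\mathrm E\min\{1,Lh_t\}\le C\,\frac{1+d_k}k .$$

**Proof:** For $0\le i<L$, take the trials $t-i-jL$ with $1\le j<k$. In increasing order and followed by trial $t$, they form a sequence with relaxation time at most one. Let $q_i$ be its quantity from Theorem 4.1, and put $q=x_t'(LaI+A_t)^{-1}x_t$.

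We may assume $x_t\ne0$. For positive definite $A$ we have $1/(x_t'A^{-1}x_t)=\min\{v'Av:v\cdot x_t=1\}$. The $L$ sets of earlier trials are disjoint, so $1/q\ge\sum_i1/q_i$. By convexity of $z\mapsto1/(1+z)$,

$$\min\{1,Lq\}\le\frac2{1+1/(Lq)}\le\frac2L\sum_{i<L}\frac{q_i}{1+q_i}.$$

Take expectations and let $a\searrow0$. □

Recall that $d_k/k$ is exactly the expected leverage of the $k$-th independent draw. So for every $\mu$, the dependent sequence does as well as $t/L$ independent draws, up to a constant factor and an additive $C/k$.

## 5. Relative loss bounds for the TLS algorithm

Forster and Warmuth bound $R_T$ by a multiple of $HY^2\sum_th_t$. Combined with Corollary 4.1, this would give the product $H\tau$. The following refinement avoids the product.

**Lemma 5.1.** *For every sequence with $|y_t|\le Y$, TLS satisfies*

$$R_T\le7Y^2\sum_{t\le T}\min\{1,Hh_t\}.$$

**Proof:** Clipping $p_t$ does not increase its loss. On $[-Y,Y]$ the loss is $4Y$-Lipschitz and at most $4Y^2$. So Theorem 3.1(i) and (ii) give

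$$R_T\le Y^2\sum_{t\le T}\big(h_t+4\min\{1,|c_t|\}\big).$$

Put $\omega_t=\min\{1,Hh_t\}\ge h_t$ and $\bar\omega_t=H^{-1}\sum_{s<t}\gamma^{t-s}\omega_s$. Then $\sum_{t\le T}\bar\omega_t\le\sum_{t\le T}\omega_t$. It therefore suffices to show $\min\{1,|c_t|\}\le\omega_t+\bar\omega_t/2$.

This is clear if $\omega_t=1$, so let $h_t=\omega_t/H$. Write $\bar\omega_t=U+V$, where $U$ collects the trials $s$ with $\omega_s<1$ and $V$ the others. By Theorem 3.1(iii), the first group contributes at most $(U+\omega_t)/2$ to $|c_t|$.

For the second group we use $\sum_{s\le t}(x_s'A_t^+x_t)^2=h_t$. By Cauchy–Schwarz, its contribution is at most $\sqrt{h_tHV}\le(\omega_t+V)/2$. □

Our main result follows.

**Theorem 5.1.** *Let the instances have relaxation time at most $\tau$, let $|y_t|\le Y$, and put $L=\max\{\tau,\lceil H\rceil\}$. For every $T$, TLS satisfies*

$$\begin{aligned}\mathrm ER_T&\le CLY^2\Big(n\ln^2 2n+\sum_{n\le k\le T/L}\frac{1+d_k}k\Big)\\&\le CnLY^2\Big(\ln^2 2n+\ln\Big(1+\frac T{nL}\Big)\Big).\end{aligned}$$

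**Proof:** By Lemma 5.1, $R_T\le7Y^2\sum_t\min\{1,Lh_t\}$. Bound the first $CLn\ln^2 2n$ terms by one and the rest by Corollary 4.1. Each value of $\lfloor t/L\rfloor$ occurs at most $L$ times. The second inequality uses $d_k\le n$. □

The algorithm does not need to know $\tau$ or $\mu$.

## 6. Lower bounds

The dependence on $\tau$ is needed even when the instances and signals are fixed functions of the state of a finite chain.

**Theorem 6.1.** *Let $n\ge2$, let $\tau\ge H$ be an integer, and let $T\ge1$. For every learning algorithm there is a stationary finite Markov chain, with instances and signals determined by the state, such that the relaxation time is at most $\tau$, $|r_t|\le(1-\gamma)Y$, and*

$$\mathrm ER_T\ge c\,n\tau Y^2\ln\Big(1+\frac T{n\tau}\Big).$$

The chain climbs one of $n-1$ ladders and restarts about every $\tau$ trials. The instances grow quickly along each ladder. Whenever the chain is higher on a ladder than ever before, the comparator can read the coming signals from the instance, but the learner cannot. Appendix B gives the proof.

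## 7. Conclusion and open problems

The distribution-free guarantee of TLS survives when independence is replaced by a spectral gap. For $n\ge2$ and $\tau\ge H$, which includes linear regression at every relaxation time, the optimal coefficient of $\ln T$ has order $n\tau Y^2$, and TLS attains it.

Three points are not settled here. First, the additive term $nLY^2\ln^2 2n$ has no counterpart in the lower bound. It comes from the waiting periods, and Theorem 4.1 may hold for all $N$. Second, for $\tau<H$ we match the order of the coefficient in (1.1), but do not claim that it is optimal. Third, the chain in Theorem 6.1 is in general not reversible, so that theorem does not determine the dependence on $\tau$ for reversible chains.

## Appendix A: Cells that few hyperplanes cross

The following is a form of the cutting lemma (Clarkson, 1987). Bounds with this dependence on the dimension appear in Braverman et al. (2021). We include a proof for general measures.

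**Lemma A.1.** *For every probability measure $\nu$ on $\mathbb R^n$ and $0<\delta<1$, there is a partition of $\mathbb R^n$ into at most $(2n/\delta)^{Cn}$ Borel sets with the following property. For each part $Q$, and all $x$ outside a set of $\nu$-measure at most $\delta$, the value $\mathrm{sgn}(w\cdot x)$ is constant over $w\in Q$.*

**Proof:** Consider cones $\{\sum_{i\le k}a_iv_i:a_i>0\}$ with $k\le n$. The sign of $w\cdot x$ is constant on such a cone unless $v_i\cdot x>0>v_j\cdot x$ for some $i,j$. In that case we say that $x$ *splits* the cone.

An arrangement of $m$ hyperplanes has at most $(2m+1)^n$ faces. So the sets of splitting points induce at most $(2m+1)^{n^2}$ patterns on $m$ points, and their VC dimension is $O(n^3)$.

The $\varepsilon$-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989) states that, for a class of VC dimension $v$, some set of $O((v/\delta)\ln(2/\delta))$ points meets every member of measure above $\delta$. Take such a set $Z$ for the splitting sets and add the unit vectors to it. Then $|Z|\le(2n/\delta)^C$.

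The hyperplanes $z^\perp$, $z\in Z$, divide $\mathbb R^n$ into relatively open faces whose closures are pointed cones. Fix a point $v_F$ in each nonzero face $F$. Given $w\in F$, subtract the largest multiple of $v_F$ that leaves the remainder in $\overline F$. This multiple is positive and finite, and the remainder lies in a face of lower dimension.

Repeating this writes $w$ as a positive combination of the points chosen for a chain of at most $n$ faces. All these points lie in $\overline F$, so no $z\in Z$ splits their cone. Its splitting set therefore has measure at most $\delta$.

Each face has at most $|Z|$ facets, so there are at most $(2|Z|+1)^n|Z|^n2^n$ chains. Their cones, together with $\{0\}$, cover $\mathbb R^n$. Assign each point to the first cone containing it. □

## Appendix B: Proof of Theorem 6.1

We may assume $Y=1$ and $|\hat y_t|\le1$. The construction has parameters $N$ and $\sigma$. Below, $o(1)$ refers to $N\to\infty$ and $\sigma\to0$ with $n,\tau,\gamma,T$ fixed, uniformly over learners.

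*The chain.* Let $\ell=\lceil H\rceil$. The states are triples $(i,j,p)$ with $1\le i<n$, $0\le j<N$ and $0\le p<2\ell$. With probability $1/\tau$ the chain restarts from a uniform state. Otherwise $(j,p)$ moves to its lexicographic successor, cyclically.

We start from the uniform distribution, which is stationary. On functions of mean zero, the transition operator is $1-1/\tau$ times an isometry. So the relaxation time is at most $\tau$.

Call $(i,j)$ a *block*. A *run* is a maximal stretch of trials without a restart. A *visit* is a maximal stretch of a run spent in one block.

*Instances and signals.* Draw independent uniform parameters $v_{ij}\in\{-1,1\}$, $\zeta_{ij}\in[-\sigma,\sigma]$ and $w_i\in[-1/\sigma,1/\sigma]$. It suffices to prove the bound on average over them. Put

$$\kappa_p=(1-\gamma)\sum_{k=\max\{p,\ell\}}^{2\ell-1}\big(\gamma(1-1/\tau)\big)^{k-p}\le1,$$

with $0^0=1$. In state $(i,j,p)$ the signal is $(1-\gamma)v_{ij}$ if $p\ge\ell$, and zero otherwise. The instance is

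$$\kappa_p\big(\sigma^{-2j}e_i,\ v_{ij}+\zeta_{ij}-w_i\sigma^{-2j}\big)\in\mathbb R^{n-1}\times\mathbb R .$$

*Reduction to estimating a sign.* If the state in trial $t$ is $(i,j,p)$, let $m_t=\kappa_pv_{ij}$. The comparator $(w,1)$ predicts within $\sigma$ of $m_t$.

Let $\mathcal G_t$ be generated by the path up to trial $t$, by $w$, and by the parameters of the blocks seen so far. Given $\mathcal G_t$, the part of $y_t$ collected in the current visit has mean $m_t$, and signals from unseen blocks have mean zero. For each fixed $s>t$, the probability that trial $s$ belongs to a new visit to a block seen by trial $t$ is $o(1)$.

Since the discounts are summable, $\mathrm E|\mathrm E[y_t\mid\mathcal G_t]-m_t|=o(1)$. Expanding the squares gives

$$\mathrm ER_T\ge\sum_{t\le T}\mathrm E(\hat y_t-m_t)^2-o(1).\tag{B.1}$$

*Blind trials.* Call trial $t$, in state $(i,j,p)$, *blind* if $p\le\ell$ and every earlier trial with the same $i$ either belongs to the current visit or has a smaller $j$. Fix a path on which $t$ is blind. Change $v_{ij}$ from $1$ to $-1$, and make the shifts

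$$w_i\mapsto w_i-2\sigma^{2j},\qquad\zeta_{ij'}\mapsto\zeta_{ij'}-2\sigma^{2(j-j')}\quad\text{for all visited }j'<j .$$

This leaves $x_1,\dots,x_t$ unchanged. It also leaves $r_1,\dots,r_{t-1}$ unchanged, because the current visit has so far produced only zero signals.

Each shift changes the distribution of its parameter by at most $\sigma$ in total variation. So the learner's observations under $v_{ij}=1$ and $v_{ij}=-1$ are within $T\sigma$ in total variation. Given the path, it follows that $\mathrm E[\hat y_tv_{ij}]\le T\sigma$, and hence $\mathrm E(\hat y_t-m_t)^2\ge\kappa_p^2-2T\sigma$.

*Counting blind trials.* Let $\nu_t$ be the number of runs up to trial $t$ that share the current value of $i$, including the current run. With $k=(n-1)\tau$ we have $\mathrm E\nu_t=1+(t-1)/k$. The current position $p$ is uniform and independent of $\nu_t$.

The runs start at independent uniform values of $j$. With probability $1-o(1)$ they neither overlap nor wrap around. So, given $\nu_t$ and $p\le\ell$, trial $t$ is blind with probability $1/\nu_t-o(1)$. By (B.1) and Jensen's inequality,

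$$\mathrm ER_T\ge\bar\kappa\sum_{t\le T}\frac k{k+t-1}-o(1)\ge\bar\kappa\,k\ln\Big(1+\frac Tk\Big)-o(1),\qquad\bar\kappa=\frac1{2\ell}\sum_{p=0}^\ell\kappa_p^2 .$$

It remains to bound $\bar\kappa$. If $\gamma\le1/2$, then $\ell\le2$ and $\kappa_\ell\ge1/2$. If $\gamma>1/2$, then $1-1/\tau\ge\gamma$, $\ell\le3H/2$ and $\gamma^H\ge1/4$. So for all $p\le\ell$,

$$\kappa_p\ge(1-\gamma)\ell\,\gamma^{4\ell}\ge4^{-6}.$$

In both cases $\bar\kappa\ge c$. Since $n\tau/2\le k\le n\tau$, taking $N$ large and $\sigma$ small completes the proof. □
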